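# Which Conflict Graphs Allow Bounded Buffers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online buffer minimization for multiprocessor scheduling with conflicts, both in the original model and in the flow model. Load arrives on the vertices of a conflict graph, only an independent set of vertices can work at any time, and the largest stored load is to be minimized. We ask for which classes of graphs the competitive ratio is bounded independently of the number of machines.

We answer this for perfect graphs. A class of perfect graphs has bounded competitive ratio if and only if it excludes a complete graph, a path and a half graph as induced subgraphs. The same holds for every class that excludes a fixed complete bipartite graph as an induced subgraph, where the condition amounts to bounded treedepth. The upper bounds are deterministic, and the lower bounds also hold for randomized algorithms.

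For general graphs, we show that no finite list of obstruction families can give such a characterization.

## 1 Introduction

Machines that share a resource cannot run at the same time. Such restrictions are described by a *conflict graph*, with a vertex for each machine and an edge for each conflicting pair. Load arrives over time and waits in the buffer of its machine, and a running machine processes load at rate 1. An online algorithm chooses the running machines without knowing the future input. The *competitive ratio* of the graph is the factor by which online buffers must be larger than those of an optimal offline schedule.

Haas, Schmitt and van Stee [9] determine this ratio in the flow model for all graphs with four vertices, in order to learn what makes a graph difficult. They observe that the number of machines does not explain their results, and they suggest that density plays an important role. Indeed, among complete multipartite graphs the ratio is large exactly when there is a large clique.

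This leads to the following question. *Which structures must be absent from a conflict graph for one constant factor to suffice, however many machines there are?*

All graphs studied in [9] are perfect, and for perfect graphs we show that there are exactly three such structures. They are the complete graph $K_n$, the path $P_n$ on $n$ vertices, and the *half graph* $L_n$. The half graph is the bipartite graph on $u_1,\dots,u_n,v_1,\dots,v_n$ in which $u_i$ and $v_j$ are adjacent if and only if $i\le j$. We call a graph *$k$-free* if it contains none of $K_k$, $P_k$ and $L_k$ as an induced subgraph.

Density does not decide the matter. The star and $K_{n,n}$ have ratio at most 2. The graphs $P_{2n}$ and $L_n$, which arise from $K_{n,n}$ by removing conflicts, have unbounded ratio.

### 1.1 Related Work

The problem is due to Chrobak et al. [2]. They prove that every graph has a finite competitive ratio and that the ratio of $K_n$ is the harmonic number $H_n$. They also give bounds that do not depend on the number of machines, namely $H_{k-1}+1$ for complete $k$-partite graphs and $1+\Delta/2$ for trees of diameter $\Delta$.

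Rote [11] views the problem as a pursuit game with imprecise information and a polyhedral speed limit. Our algorithm follows the polyhedral approach behind these finiteness results. What is new is a threshold that works for a whole class of polytopes of unbounded dimension.

Höhne and van Stee [10] introduce the flow model and study paths. For long paths they prove linear upper bounds, and lower bounds of $12/5$ in the original model and $3/2$ in the flow model. Haas et al. [9] show that the flow ratio of $K_n$ is $H_n-1/2$, even for randomized algorithms, and they give nearly tight bounds for complete multipartite graphs.

We take the use of delay invariants and of averaging arguments from [2, 9, 10]. Our lower bounds hide two offline trajectories behind one observation, as the evader does in [11]. The recursion into shorter subpaths resembles the lower bound of Fan and Lynch [6] for clock synchronization.

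On the structural side, we use a game that is a variant of the recursion defining neighbor-depth [1], in the spirit of the splitter game of [8]. Unavoidable induced paths were studied by Galvin, Rival and Sands [7]. The role of half graphs as ordered patterns in that problem is described by Duron, Esperet and Raymond [5].

### 1.2 Results

Consider a class of graphs that are all perfect, or that all have no induced $K_{s,s}$ for a fixed $s$. Our main result (Theorem 4) is that its competitive ratio is bounded if and only if, for some $k$, all its graphs are $k$-free. Table 1 lists the bounds behind this. The last row shows that the theorem fails for arbitrary graphs, and Theorem 6 shows that adding finitely many further families cannot repair it.

**Table 1.** Bounds on the competitive ratio. Every entry holds in both models.

| Graphs | Lower bound | Upper bound |
|---|---|---|
| $k$-free and perfect | | $2^{2^{2^{O(k^3\log k)}}}$ (Corollary 1) |
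| $k$-free, no induced $K_{s,s}$ | | a function of $k$ and $s$ (Corollary 2) |
| $K_n$ | $H_n-1/2$ [9] | $H_n$ [2] |
| $L_n$ | $\Omega(\log n)$ (Theorem 2) | |
| $P_n$ | $\Omega(\log n/\log\log n)$ (Theorem 3) | $O(n)$ [10] |
| certain $28$-free graphs on $n$ vertices | $\Omega(\log n)$ (Theorem 5) | |

## 2 Preliminaries

Let $G=(V,E)$ be the conflict graph. We write $N[v]$ for the closed neighborhood of $v$, $\mathbf 1_U$ for the indicator vector of $U\subseteq V$, and $x(U)=\sum_{v\in U}x_v$. The polytope $\mathrm{STAB}(G)$ is the convex hull of the vectors $\mathbf 1_I$ for independent sets $I$.

As in earlier work, schedules may share time between independent sets, so the vector of speeds can be any point of $\mathrm{STAB}(G)$. The amounts processed during an interval of length $\tau$ then form a vector in $\tau\cdot\mathrm{STAB}(G)$.

In the original model, an input is a finite list of jobs, each with an arrival time, a machine and a size. The optimal buffer size is known and scaled to 1, so we work with the weak competitive ratio, as in [9]. An input is *feasible* if some schedule Opt keeps all loads at most 1.

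An online algorithm Alg is *$R$-competitive* if its maximum load is at most $R$ on every feasible input. For a randomized algorithm we take the expected maximum load against an oblivious adversary. A lower bound for an induced subgraph of $G$ also holds for $G$.

**Definition 1.** Let $a$ and $z$ be the load vectors of Alg and Opt at some time. The vector of *delays* is $d=a-z$.

The delay of a machine is the amount processed on it by Opt minus the amount processed by Alg. In particular, arrivals do not change it.

**Definition 2.** Let $\mathcal W_q$ be the set of nonzero vectors $w\in\mathbb Z_{\ge0}^V$ with $w(V)\le q$. For $w\ge0$, let $\alpha(w)$ be the largest value of $w(I)$ over independent sets $I$. We call $G$ *$q$-simple* if
$$\mathrm{STAB}(G)=\{x\ge0 : w\cdot x\le\alpha(w)\text{ for all }w\in\mathcal W_q\}.$$

We use three published results.

- **(A)** If $G$ is perfect, then $\mathrm{STAB}(G)=\{x\ge 0: x(K)\le1\text{ for all cliques }K\}$ [4].
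- **(B)** For all $r$ and $k$ there is a $\lambda$ such that every graph with a path on $\lambda$ vertices contains $K_{r,r}$ as a subgraph or $P_k$ as an induced subgraph [7].
- **(C)** A graph is perfect if it has no *odd hole* (an induced odd cycle of length at least 5) and no *odd antihole* (an induced complement of such a cycle) [3].

### 2.1 Flow Model

In the flow model, each machine at each time receives load at rate 1 or at rate 0. Our algorithm works in both models without change. We prove the lower bounds in the original model and transfer them as follows.

**Lemma 1.** *If there is an $R$-competitive algorithm for $G$ in the flow model, then there is an $(R+1)$-competitive algorithm in the original model. This holds for deterministic and for randomized algorithms.*

*Proof.* Give each machine an auxiliary queue that receives its jobs and releases load at rate 1 whenever it is nonempty. Run the flow algorithm on the released load.

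Let $A(t)$, $F(t)$ and $S(t)$ be the amounts that have arrived, have been released, and have been processed by Opt by time $t$. No schedule can be ahead of the auxiliary queue, so $S\le F\le A\le S+1$ in every coordinate. Hence the flow input $F$ is feasible, and each auxiliary queue holds at most 1. ∎

## 3 Graphs without Large Cliques, Paths and Half Graphs

The following algorithm gives priority to the constraints that are heavily loaded. For example, the indicator vector of a clique with at most $q$ vertices is critical when the clique holds more than $T$ load.

> **Algorithm 1: PrioCritical**
>
> **Data:** a $q$-simple graph $G$ and a threshold $T$.
>
> At every integer time:
>
> 1. Call $w\in\mathcal W_q$ *critical* if $w\cdot a>T\alpha(w)$. Let $c$ be the sum of all critical vectors.
> 2. Among the machines with load at least 1, choose an independent set $J$ that maximizes $c(J)$.
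> 3. Run $J$ for one time unit.

For a suitable $T$, we will show that the algorithm maintains the following invariant at integer times:
$$w\cdot d\le (T+1)\,\alpha(w)\qquad\text{for all }w\in\mathcal W_q. \tag{1}$$

For this, $J$ must have maximum weight for all critical vectors at once. It is easy to find a random independent set that does so for each single critical vector with high probability. However, the number of critical vectors is unbounded, so a union bound does not help. We replace it by a game.

**Definition 3.** A position of the *deletion game* is a nonempty set $C\subseteq V$ such that $G[C]$ is connected. In each round, the *chooser* names a possibly empty set $X\subseteq C$. The *opponent* then does one of two things:

- deletes all of $X$ from $C$, or
- *picks* a vertex $v\in X$ and deletes $N[v]$ from $C$.

If nothing remains, the game ends. Otherwise the opponent selects a connected component of the remainder as the next position.

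**Lemma 2.** *Let $G$ be $k$-free, where $k\ge2$, and suppose that any $h$ vertices of $G$ include $k$ independent ones. Put $M=(2hk)^k$ and $\rho=M(Mk+1)^h$. From every position, the chooser can end the game within $\rho$ rounds.*

By Ramsey's theorem, we may always take $h=4^k$.

*Proof.* The chooser plays in phases. Let $C_j$ be the position at the start of phase $j$, and fix a vertex $r_j\in C_j$. For $j\ge2$, let $Q_{j-1}$ be the vertex set of a shortest path from $r_{j-1}$ to $r_j$ in $G[C_{j-1}]$.

In phase $j$, the chooser first names $\{r_j\}$. Then, for each nonempty $Y\subseteq Q_1\cup\dots\cup Q_{j-1}$ with $|Y|\le h$, the chooser names the set of common neighbors of $Y$ in the current position.

Since $r_j\notin C_{j+1}$ and shortest paths are induced, we have $2\le|Q_j|<k$. The first $M$ phases therefore take at most $\rho$ rounds. Suppose that the game has not ended after them, so that $Q_1,\dots,Q_M$ are defined.

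*Claim. For $j\le M$, each $x\in C_j$ has neighbors in fewer than $2h$ of the sets $Q_1,\dots,Q_{j-1}$.*

Otherwise $x$ has neighbors in at least $2h-1$ of $Q_1,\dots,Q_{j-2}$. Taking every second one, we obtain indices $i_1<\dots<i_h\le j-2$ with gaps of at least 2, and neighbors $u_p\in Q_{i_p}$ of $x$.

In phase $i_p+1$, the chooser named the common neighbors of $\{u_1,\dots,u_p\}$. The vertex $x$ was among them and survived. So the opponent picked a vertex $v_p\in C_{i_p+1}$ adjacent to $u_1,\dots,u_p$, and $N[v_p]$ is disjoint from $C_{i_p+2}$.

For $p'>p$, both $u_{p'}$ and $v_{p'}$ lie in $C_{i_{p'}}\subseteq C_{i_p+2}$. Hence $v_1,\dots,v_h$ are distinct and independent, and $u_p$ is adjacent to $v_{p'}$ if and only if $p\le p'$. It follows that the $u_p$ are distinct from each other and from all $v_{p'}$. Some $k$ of the $u_p$ are independent, and together with the corresponding $v_p$ they induce $L_k$. This contradiction proves the claim.

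Say that $Q_i$ and $Q_j$ *touch* if a vertex of one has a neighbor in the other. Intersecting paths touch, since each has at least two vertices. Draw an arc from $j$ to $i$ whenever $i<j\le M$ and the two paths touch.

Every $j>1$ has an arc to $j-1$, so all indices are reachable from $M$. By the claim, all outdegrees are at most $2hk$. Thus fewer than $(2hk)^k=M$ indices are within distance $k-1$ of $M$, and there is a shortest directed path $j_0>j_1>\dots>j_k$ with $k$ arcs.

Among $Q_{j_0},\dots,Q_{j_k}$, consecutive paths touch and no others do. Their union is therefore connected, and every path in it from $Q_{j_0}$ to $Q_{j_k}$ has at least $k$ edges. A shortest such path is induced in $G$, which is a contradiction. ∎

We say that $U\subseteq V$ has *depth at most $r$* if the chooser can end the game within $r$ rounds from every component of $G[U]$. Only the empty set has depth 0. A set is *$w$-optimal in $U$* if it has maximum $w$-weight among the independent subsets of $U$. Define
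$$\varepsilon_r=2q\,(4q)^{-2^r},\qquad\text{so that}\qquad \varepsilon_0=\frac12\quad\text{and}\quad\varepsilon_r=\frac{\varepsilon_{r-1}^2}{2q}.$$

**Lemma 3.** *Let $U$ have depth at most $r$, and let $\mathcal W\subseteq\mathcal W_q$. Suppose there is a random independent set $I\subseteq U$ that, for each $w\in\mathcal W$, is $w$-optimal in $U$ with probability at least $1-\varepsilon_r$. Then some set is $w$-optimal in $U$ for all $w\in\mathcal W$.*

*Proof.* We use induction on $r$. For $r=0$, the empty set works. Let $r\ge1$. A set is $w$-optimal if and only if its part in each component is $w$-optimal there, so we may assume that $G[U]$ is connected. Let $X$ be the first move of a strategy that ends the game within $r$ rounds, and put $\delta=\varepsilon_{r-1}/(2q)$.

*Case 1: some $v\in X$ has $\Pr[v\in I]\ge\delta$.* The set $U'=U\setminus N[v]$ has depth at most $r-1$. Condition on $v\in I$. For each $w\in\mathcal W$, the set $I$ now fails to be $w$-optimal with probability at most $\varepsilon_r/\delta=\varepsilon_{r-1}<1$.

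In particular, some $w$-optimal set contains $v$. So a set $J'\subseteq U'$ is $w$-optimal in $U'$ if and only if $J'\cup\{v\}$ is $w$-optimal in $U$. Apply the induction hypothesis to $U'$ and the conditioned set $I\setminus\{v\}$, and add $v$ to the result.

*Case 2: every $v\in X$ has $\Pr[v\in I]<\delta$.* The set $U'=U\setminus X$ has depth at most $r-1$. Each $w\in\mathcal W$ has at most $q$ nonzero entries. Hence $I\setminus X$ fails to be $w$-optimal in $U$ with probability at most $\varepsilon_r+q\delta\le\varepsilon_{r-1}<1$.

In particular, $U$ and $U'$ have the same optimal weight for each $w\in\mathcal W$. Apply the induction hypothesis to $U'$ and $I\setminus X$. ∎

**Theorem 1.** *Let $G$ be $k$-free and $q$-simple, let $\rho$ be as in Lemma 2, and put $T=q(q+2)/\varepsilon_\rho$. Then PrioCritical is $(T+3)$-competitive on $G$ in both models.*

*Proof.* Invariant (1) holds at time 0. Suppose it holds at some integer time. We first show that the chosen set $J$ satisfies
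$$w(J)=\alpha(w)\qquad\text{for every critical }w. \tag{2}$$

Assume that a critical vector exists, and let $\Phi=\max_{w\in\mathcal W_q}w\cdot a/\alpha(w)$. For $w\in\mathcal W_q$ we have $1\le\alpha(w)\le q$ and $w\cdot z\le q$. So (1) gives
$$T<\Phi\le T+1+q.$$
Since $G$ is $q$-simple, $a/\Phi\in\mathrm{STAB}(G)$. Hence there is a random independent set $I$ with $\Pr[v\in I]=a_v/\Phi$ for all $v$.

Let $U=\{v:a_v\ge1\}$. For every critical $w$,
$$\mathbb E\big[\alpha(w)-w(I\cap U)\big]\le\alpha(w)-\frac{w\cdot a}{\Phi}+\frac q\Phi\le\frac{\alpha(w)(\Phi-T)+q}{\Phi}\le\frac{q(q+2)}{T}=\varepsilon_\rho .$$
The random variable on the left is a nonnegative integer, so it is zero with probability at least $1-\varepsilon_\rho>0$. Thus the optimal weight in $U$ is $\alpha(w)$, and $I\cap U$ attains it with at least this probability.

By Lemmas 2 and 3, one independent subset of $U$ has weight $\alpha(w)$ for all critical $w$. Every maximizer of the sum of these weights then has the same property. This proves (2).

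During the next time unit, every machine in $J$ processes one full unit. For each $w$, the $w$-weighted amount processed by Opt is at most $\alpha(w)$. If $w$ is critical, then $w\cdot d$ does not increase, by (2). Otherwise $w\cdot d\le w\cdot a\le T\alpha(w)$ at the start, and $w\cdot d$ increases by at most $\alpha(w)$. So (1) holds at the next integer time.

Applying (1) to unit vectors gives $d_v\le T+1$ at integer times. Hence $d_v\le T+2$ and $a_v\le T+3$ at all times. ∎

### 3.1 Perfect Graphs

**Corollary 1.** *In both models, every $k$-free perfect graph has competitive ratio at most $2^{2^{2^{O(k^3\log k)}}}$.*

*Proof.* By (A), the graph is $k$-simple. It is also $(k-1)$-colorable, so we may take $h=k^2$ in Lemma 2. This gives $\rho=2^{O(k^3\log k)}$, and Theorem 1 applies with $T=\frac12(k+2)(4k)^{2^\rho}$. ∎

### 3.2 Graphs without an Induced $K_{s,s}$

For a suitable $s$, this case covers planar graphs, graphs of bounded degree, line graphs and unit disk graphs.

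**Lemma 4.** *For all $k$ and $s$ there are $\lambda$ and $q$ such that every $k$-free graph without an induced $K_{s,s}$ has no path on $\lambda$ vertices and is $q$-simple.*

*Proof.* By Ramsey's theorem, such a graph has no $K_{r,r}$ subgraph for some $r=r(k,s)$. So (B) gives $\lambda$. Take a depth-first search forest and join its trees under an artificial root. Every edge of $G$ joins a vertex to one of its ancestors, and every branch has fewer than $\lambda$ vertices of $G$.

Consider a facet of $\mathrm{STAB}(G)$ that is not a nonnegativity constraint. It has the form $w\cdot x\le\alpha(w)$ with $w\ge0$ and $\alpha(w)>0$. Its vertices are the indicator vectors of the $w$-optimal sets. They span $\mathbb R^V$, because their affine hull is a hyperplane that avoids the origin.

Fix a node of the tree. Let $B$ be the set of vertices of $G$ on the branch from the root to this node, inclusive. Let $V_1,\dots,V_c$ be those subtrees of its children on which $w$ is not identically zero. For $B'\subseteq B$, let $f_i(B')$ be the largest weight of an independent subset of $V_i$ with no neighbor in $B'$. All edges leaving $V_i$ end in $B$, so every $w$-optimal set $I$ satisfies
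$$w(I\cap V_i)=f_i(I\cap B).$$

If $c>2^\lambda$, there is a nontrivial linear relation $\sum_i\beta_if_i=0$. Consider the vector that equals $\beta_iw$ on each $V_i$ and is zero elsewhere. It is nonzero and orthogonal to all vertices of the facet, which is impossible. Hence $c\le2^\lambda$ at every node, and the support of $w$ has size at most some $p=p(\lambda)$.

On its support, $w/\alpha(w)$ is the unique solution of a linear system with coefficients in $\{0,1\}$ and right-hand sides 1. By Cramer's rule, $w$ is proportional to a nonnegative integer vector with entries at most $p!$. So $q=p\cdot p!$ suffices. ∎

Together with Theorem 1, this gives the following.

**Corollary 2.** *In both models, the competitive ratio of $k$-free graphs without an induced $K_{s,s}$ is bounded by a function of $k$ and $s$.*

## 4 Half Graphs and Paths

We now show that the excluded graphs are difficult. For complete graphs this is known. For the other two families, we use inputs that are consistent with two different offline schedules.

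**Definition 4.** A *plan* is a continuous, piecewise linear function $S:[0,\tau]\to\mathbb R^V$ with $S(0)=0$ and all slopes in $\mathrm{STAB}(G)$. Two plans on the same interval are *close* if they differ by at most $1/2$ in every coordinate at all times.

**Lemma 5.** *Suppose there is an $R$-competitive randomized algorithm for $G$ in the original model, where $R\ge1$. Then there is a set $\mathcal D\subseteq[-R,R]^V$ that contains $0$ and has the following property. For every $d\in\mathcal D$ and all close plans $S^0,S^1$ on $[0,\tau]$, there is a function $Y:[0,\tau]\to\mathbb R^V$ with $Y(0)=0$ such that*

1. *$Y(t')-Y(t)\in(t'-t)\,\mathrm{STAB}(G)$ for all $t\le t'$, and*
2. *$d+S^b(t)-Y(t)\in\mathcal D$ for all $t$ and both $b\in\{0,1\}$.*

*Proof.* A *history* consists of an input up to some time $\tau_0$, with cumulative arrivals $A(t)$, and a plan $S$ with $S\le A\le S+1$ on $[0,\tau_0]$. Such an input is feasible. Let $\bar Y(t)$ be the expected amounts processed by Alg by time $t$.

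Let $\mathcal D$ be the set of the vectors $S(\tau_0)-\bar Y(\tau_0)$ over all histories. Each of them is the expected online load minus the load under the plan. So $\mathcal D\subseteq[-1,R]^V$, and the empty history gives $0\in\mathcal D$.

Take a history for $d$, and let $\hat S^b$ be its plan followed by $S^b$. For $t\in[\tau_0,\tau_0+\tau]$, let $m_v(t)$ be the smallest multiple of $1/2$ that is strictly greater than $\max_b\hat S^b_v(t)$. This is a nondecreasing, right-continuous step function with finitely many steps. Since the plans are close, $\hat S^b\le m\le\hat S^b+1$ for both $b$.

Continue the input so that the cumulative arrival on machine $v$ is $\max\{A_v(\tau_0),m_v(t)\}$. This does not change what Alg has processed by time $\tau_0$. Stopping at any time gives a history with either plan. So $Y(t)=\bar Y(\tau_0+t)-\bar Y(\tau_0)$ satisfies property 2. Property 1 follows from the convexity of $\mathrm{STAB}(G)$. ∎

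### 4.1 Half Graphs

For a graph $F$, let $\mathrm{lin}(F)$ be the span of the vectors $\mathbf 1_I-\mathbf 1_J$, where $I$ and $J$ are maximum independent sets of $F$. We state the next lemma in general form, since we need it again in Section 5.

**Lemma 6.** *Let $c\ge1$, and let $G_1,G_2,\dots$ be graphs such that $G_j$ has at least $2^j$ vertices. Suppose that each $G_j$ with $j\ge2$ has*

- *disjoint vertex sets $U^+$ and $U^-$ that each induce $G_{j-1}$ and together miss at most $c$ vertices, and*
- *a vector $y\in\mathrm{lin}(G_j)$ with entries in $[-1,1]$ that equals $1$ on $U^+$ and $-1$ on $U^-$.*

*If a randomized algorithm is $R$-competitive for $G_p$ in the original model, then $p\le8R+\log_2(4cR)+1$.*

*Proof.* Let $\mathcal D$ be given by Lemma 5 for $G_p$. Suppose that $U$ induces $G_j$, where $j\ge2$, and that some $d\in\mathcal D$ has $d(U)\ge\mu|U|$ with $\mu\ge0$. Let $n$ be the number of vertices of $G_{j-1}$.

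Let $x$ be the average of the indicator vectors of all maximum independent sets of $G[U]$. It lies in the relative interior of their convex hull. So for large $\tau$, the functions
$$S^\pm(t)=t\Big(x\pm\frac{y}{4\tau}\Big),\qquad 0\le t\le\tau,$$
are close plans. By Lemma 5, both vectors $d^\pm=d'\pm y/4$ lie in $\mathcal D$, where $d'=d+\tau x-Y(\tau)$.

No schedule processes more than $\tau x(U)$ load on $U$ in time $\tau$, so $d'(U)\ge d(U)$. All entries of $d'$ are at most $R$, since $d'$ is the average of $d^+$ and $d^-$. Hence
$$d^+(U^+)+d^-(U^-)\ge2\mu n-cR+\frac n2 .$$
If $n\ge4cR$, one of the two terms on the left is at least $(\mu+1/8)n$.

Start with $j=p$, $d=0$ and $\mu=0$. We can repeat this step as long as $j>j_0=\lceil\log_2(4cR)\rceil$. The average delay never exceeds $R$, so $p-j_0\le8R$. ∎

**Theorem 2.** *In both models, every randomized online algorithm for $L_n$ has competitive ratio $\Omega(\log n)$.*

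*Proof.* The edges $u_iv_i$ form a perfect matching of $L_n$. So the independent sets $\{v_1,\dots,v_i,u_{i+1},\dots,u_n\}$, for $0\le i\le n$, are maximum. Taking consecutive differences shows that $\mathbf 1_{\{u_i\}}-\mathbf 1_{\{v_i\}}\in\mathrm{lin}(L_n)$ for all $i$.

For $n=2m+1$, put $y=\sum_i(-1)^{i+1}(\mathbf 1_{\{u_i\}}-\mathbf 1_{\{v_i\}})$ and
$$U^+=\{u_{2i-1},v_{2i}:1\le i\le m\},\qquad U^-=\{u_{2i},v_{2i+1}:1\le i\le m\}.$$
Both sets induce $L_m$, and only $v_1$ and $u_n$ are missed. So Lemma 6 applies with $G_j=L_{2^j-1}$ and $c=2$. Other values of $n$ follow by taking induced subgraphs, and Lemma 1 covers the flow model. ∎

### 4.2 Paths

On a path, the offline schedule can move the place where it switches from even to odd machines. We force the online algorithm to follow these moves without telling it on which edges they happen.

**Theorem 3.** *In both models, every randomized online algorithm for $P_n$ has competitive ratio $\Omega(\log n/\log\log n)$.*

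*Proof.* Let $R\ge1$ be an integer. By Lemma 1, it suffices to show that no algorithm is $R$-competitive in the original model on the path with $2(32R)^{16R+1}$ edges. Suppose there is one, and let $\mathcal D$ be given by Lemma 5. The *delay of an edge* is the sum of the delays of its endpoints.

*Claim. Let $m$ be even. If some $d\in\mathcal D$ has average edge delay at least $\mu$ on a subpath with $32Rm$ edges, then some vector in $\mathcal D$ has average edge delay at least $\mu+1/8$ on a subpath with $m$ edges.*

Starting from $d=0$ and applying the claim $16R+1$ times gives an edge with delay more than $2R$, which is a contradiction. It remains to prove the claim.

Number the vertices of the subpath $0,\dots,N$, where $N=32Rm$, and let edge $i$ join $i-1$ and $i$. For $0\le\beta<32R$, *block* $\beta$ consists of the edges $\beta m+1,\dots,\beta m+m$. Within the subpath, define
$$J_i=\{v\le i-2: v-i\text{ even}\}\cup\{v\ge i+1: v-i\text{ odd}\}.$$
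This independent set contains no endpoint of edge $i$, and exactly one endpoint of every other edge of the subpath.

For $b\in\{0,1\}$, the plan $S^b$ consists of rounds $j=1,\dots,m$. In round $j$, for $p=0,\dots,16R-1$ in turn, it runs $J_{(2p+b)m+j}$ for time $1/2$. So each round lasts $8R$ time, and $S^b$ leaves edges idle only in blocks of parity $b$.

We check that the plans are close. While $S^0$ runs $J_i$, the plan $S^1$ runs $J_{i+m}$. The vector $\mathbf 1_{J_{i+m}}-\mathbf 1_{J_i}$ equals $(-1)^{v-i}$ at vertices $v$ with $i\le v<i+m$, and it is zero elsewhere. For a fixed $v$, the relevant indices $i$ are those in $(v-m,v]$ that lie in an even block. They are consecutive indices of a single block and are used in increasing order. Their signs therefore alternate, and $|S^1_v-S^0_v|\le1/2$ throughout.

Let $Y$ be given by Lemma 5, and define the idle times of edge $i$ by
$$\xi_i(t)=t-Y_{i-1}(t)-Y_i(t),\qquad \sigma_i^b(t)=t-S^b_{i-1}(t)-S^b_i(t).$$
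By property 1, each $\xi_i$ is nondecreasing. In the vector $d^b(t)=d+S^b(t)-Y(t)\in\mathcal D$, the delay of edge $i$ is
$$D_i^b(t)=d_{i-1}+d_i+\xi_i(t)-\sigma_i^b(t). \tag{3}$$
The alternating sum of these delays telescopes:
$$\sum_{i=1}^N(-1)^iD^0_i(t)=d_N^0(t)-d^0_0(t)\in[-2R,2R]. \tag{4}$$

All edges that $S^0$ leaves idle in round $j$ have the parity of $j$. So $\sum_i(-1)^i\sigma^0_i$ changes by $8R$ in absolute value during this round. By (3) and (4), $\sum_i(-1)^i\xi_i$ changes by at least $4R$ in absolute value. Since the $\xi_i$ are nondecreasing, $\sum_i\xi_i$ increases by at least $4R$.

At the end, $\sum_i\xi_i\ge4Rm=N/8$. So in some block $\beta$, the average of $d_{i-1}+d_i+\xi_i$ is at least $\mu+1/8$. Choose $b$ with parity opposite to that of $\beta$. Then $\sigma_i^b=0$ on this block, and (3) proves the claim. ∎

### 4.3 The Characterization

**Theorem 4.** *Let $\mathcal C$ be a class of graphs. Assume that all graphs in $\mathcal C$ are perfect, or that for some $s$ none of them has an induced $K_{s,s}$. In either model, the following are equivalent.*

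1. *The deterministic competitive ratio is bounded on $\mathcal C$.*
2. *The randomized competitive ratio is bounded on $\mathcal C$.*
3. *There is a $k$ such that no graph in $\mathcal C$ has an induced $K_k$, $P_k$ or $L_k$.*

*Proof.* Clearly 1 implies 2. If 3 fails, then 2 fails by Theorems 2 and 3 and the lower bound for complete graphs [9]. Finally, 3 implies 1 by Corollaries 1 and 2. ∎

The graphs $K_k$, $P_k$ and $L_k$ all have Hamiltonian paths. So by Lemma 4, for classes without an induced $K_{s,s}$, condition 3 says that all paths, induced or not, have bounded length. This is the same as bounded treedepth.

As a dense example, graphs without an induced $P_4$ are perfect, and $L_2=P_4$. Their competitive ratio is therefore bounded by a function of the clique number. This class contains all complete multipartite graphs.

## 5 General Graphs

We finally show that Theorem 4 needs an assumption on the class.

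**Definition 5.** Let $\ell\ge5$ be odd. The *necklace* $N_{\ell,m}$ has pairwise nonadjacent *joints* $g_0,\dots,g_m$. For $i=1,\dots,m$, connect $g_{i-1}$ to $g_i$ by two new paths with $2$ and $\ell-2$ edges, forming a cycle $Z_i$. Let $V_{\rm odd}$ and $V_{\rm even}$ be the sets of inner vertices of these paths for odd and even $i$, respectively. Add all edges between $V_{\rm odd}$ and $V_{\rm even}$.

After deleting $V_{\rm odd}$ or $V_{\rm even}$, every component is a cycle $Z_i$ or a single joint.

**Theorem 5.** *Fix an odd $\ell\ge5$. The graph $N_{\ell,m}$ is $(3\ell+13)$-free. In both models, every randomized online algorithm for it has competitive ratio $\Omega(\log m)$.*

*Proof.* A clique has at most two vertices outside $V_{\rm odd}$ and at most two outside $V_{\rm even}$, so it has at most four vertices.

An induced path either avoids one of these two sets or has at most two vertices in each. So we can delete at most two of its vertices and leave at most three pieces, each with at most $\ell$ vertices. The path thus has at most $3\ell+2$ vertices.

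Among any four vertices, two are of the same kind (joint, odd or even), and the neighborhoods of these two differ in at most eight vertices. In $L_{28}$, the neighborhoods of $u_1,u_{10},u_{19},u_{28}$ pairwise differ in at least nine vertices. So there is no induced $L_{28}$, and the first statement follows.

For the lower bound, let $m$ be even. Every independent set avoids $V_{\rm odd}$ or $V_{\rm even}$. Deleting either set leaves $m/2$ disjoint cycles and one isolated joint. So the maximum independent sets of both remainders are maximum in $N_{\ell,m}$.

For every edge $uv$ of an odd cycle, two maximum independent sets of the cycle differ exactly by exchanging $u$ and $v$. Hence $\mathbf 1_{\{u\}}-\mathbf 1_{\{v\}}\in\mathrm{lin}(N_{\ell,m})$ for every edge $uv$ of every $Z_i$. These edges form a connected spanning subgraph, so $\mathrm{lin}(N_{\ell,m})$ contains all vectors whose entries sum to zero.

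If $m=2m'+2$, let $U^+$ and $U^-$ be the vertex sets of the first and the last $m'$ cycles. They are disjoint, each induces $N_{\ell,m'}$, and together they miss $2\ell-3$ vertices. So Lemma 6 applies with $G_j=N_{\ell,2^{j+1}-2}$ and $y=\mathbf 1_{U^+}-\mathbf 1_{U^-}$. We conclude as in Theorem 2. ∎

Different values of $\ell$ give essentially different obstructions.

**Theorem 6.** *In neither model is there a finite list of graph sequences $(F^1_k)_{k\ge1},\dots,(F^p_k)_{k\ge1}$ with the following property: a class of graphs has bounded competitive ratio if and only if, for some $k$, it excludes $F^1_k,\dots,F^p_k$ as induced subgraphs.*

*Proof.* We first show that every odd hole or odd antihole $F$ in $N_{\ell,m}$ is one of the cycles $Z_i$. This is clear if $F$ avoids $V_{\rm odd}$ or $V_{\rm even}$, so suppose that it meets both.

If $F$ is a hole, its vertices in $V_{\rm odd}\cup V_{\rm even}$ form a subpath with at most three vertices, because $F$ has no 4-cycle and no vertex of degree 3. The rest of $F$ then contains two adjacent joints, which is impossible.

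Otherwise $F$ is an antihole with at least seven vertices. Its complement is connected, so $F$ contains a joint $g$. Joints have degree at most 4. Hence $F$ has exactly seven vertices and contains four neighbors of $g$. These neighbors induce a 4-cycle, whereas every neighborhood in the complement of a 7-cycle induces $P_4$. This is again impossible.

Let $\mathcal N_\ell$ be the class of all induced subgraphs of the graphs $N_{\ell,m}$. By Theorem 5, its ratio is unbounded. For $\ell\ne\ell'$, the graphs in $\mathcal N_\ell\cap\mathcal N_{\ell'}$ have no odd hole or odd antihole, so they are perfect by (C). They are also $(3\ell+13)$-free, so their ratio is bounded by Corollary 1.

Now suppose that the list exists, and take $p+1$ different values of $\ell$. Let $\mathcal U$ be the union of the pairwise intersections of the corresponding classes. Its ratio is bounded. However, for every $k$, each of the $p+1$ classes contains one of $F^1_k,\dots,F^p_k$. Two of them contain the same graph, which then lies in $\mathcal U$. So $\mathcal U$ contradicts the property of the list. ∎

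## 6 Conclusions

On perfect conflict graphs, a large competitive ratio always comes from a large clique, a long induced path or a large induced half graph. In particular, a class of perfect graphs that is closed under induced subgraphs has worst-case ratio either $O(1)$ or $\Omega(\log n/\log\log n)$ on at most $n$ machines. Neither randomization nor the choice between the two models moves the boundary.

The characterization is qualitative. In terms of the size of the largest obstruction, our lower bound is almost logarithmic and our upper bound is triply exponential. We do not expect the upper bound to be tight. For general graphs, a characterization remains open, and by Theorem 6 it cannot consist of finitely many excluded families.
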